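# Data-Driven Model Predictive Control Beyond the Small-Noise Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much bounded, adversarial measurement noise data-driven model predictive control (MPC) can tolerate when the input is bounded both in the experiment and in closed loop. The plant is a minimal linear time-invariant (LTI) system with a known order bound and spectral radius at most $1+\eta$. We give an experiment of length at most $N$ and a convex multi-step MPC scheme which, for $N$ above a fixed threshold, is practically exponentially stable for all noise levels and initial states up to $c\min\{\sqrt N,1/\eta\}$. The constant $c$ depends on the dimensions and on bounds for the conditioning of the plant. For plants without poles outside the unit circle, long data therefore overcome any noise level. Neither order can be improved. Noise of order $1/\eta$ can defeat even a controller that knows the plant, and noise of order $\sqrt N$ can erase the recorded output of any deterministic experiment. When $\min\{\sqrt N,1/\eta\}$ is large, the asymptotic gain from noise to output is at most $2+\delta$, where $\delta>0$ is prescribed and enters $c$. No smaller constant than $2$ is valid for all plants, even with an exact model.

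## I. Introduction

The fundamental lemma of Willems et al. [2] lets a predictive controller use Hankel matrices of measured data in place of a model [3]. Berberich, Köhler, Müller and Allgöwer [1] gave the first closed-loop guarantees for such a controller. They proved practical exponential stability under bounded output noise, provided that the noise bound is sufficiently small. Later work removed the terminal constraints [4], derived robustness from continuity [5], and treated process disturbances [6]; see the survey [7]. Recent schemes use general terminal ingredients [8] or tubes [9]. To our knowledge, none of these results gives an admissible noise level that grows without bound at a fixed input amplitude.

In [1, Sec. IV-A] it is suggested that a given noise level can be handled by exciting the plant more strongly or by collecting more data. Input constraints rule out the first option. The second does not follow from the theorem of [1], which keeps a separate smallness condition on the noise. There is also reason to doubt it: adversarial noise does not average out, and the worst-case identification error stays of the size of the noise however long the experiment is [10]. Limits of data-driven control have been studied from a statistical viewpoint in [11], and input-constrained adaptive control under stochastic noise in [12]. These works address different noise models.

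In this paper, we determine the order of the noise level that long data can overcome. For spectral radius at most $1+\eta$, and uniformly over minimal plants of bounded order and conditioning, we achieve the order
$$\min\{\sqrt N,\;1/\eta\}.$$
For $\eta$ of order one, this is a small-noise result as in [1]. For $\eta=0$, which includes integrator chains and repeated undamped modes, any noise level and any bounded set of initial states can be handled. When the minimum is large, the output is asymptotically at most $2+\delta$ times the online noise. The noise in the data does not appear in this bound. The scheme differs from that of [1]: it works with long blocks of samples, uses $\ell_1$-regularization as in [3], and needs a designed experiment. We do not consider output constraints.

The proof builds on several known ideas. Steering slowly with small inputs is the principle of low-gain control [13]. Cancelling free responses by the characteristic polynomial of a power of the state matrix appears in [14]. Lemma 3 is a variant of the reproducing filters with small Fourier $\ell_1$-norm used in signal denoising [15]. Our contribution is to show that slow steering inputs are short combinations of recorded tones, so that the error caused by the data noise is proportional to the noise level *divided by the block length*, and to close the loop with this estimate.

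Section II fixes the setting. Section III presents the scheme and proves stability. Section IV proves the converse results. Section V shows in an example that random excitation cannot replace the designed experiment, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$-norm of a vector, a sequence, or the coefficients of a polynomial. Further, $\mathbb I_{[a,b]}=\mathbb Z\cap[a,b]$, $a_+=\max\{a,0\}$, and $\operatorname{sr}(A)$ is the spectral radius. The unknown plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad \tilde y_t=y_t+e_t,\tag{1}$$
with $m$ inputs and $p$ outputs. Only $u$ and $\tilde y$ are available. The input must lie in a closed convex set $\mathbb U\supseteq[-1,1]^m$. In the experiment and in closed loop, $|e_t|\le\bar\varepsilon$ and $|w_t|\le\bar w$, and these signals are otherwise arbitrary. The setting of [1] is $\bar w=0$.

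A *trajectory* is an input-output sequence $(u,y)$ of (1) with $w=0$. A *free response* is the output of a trajectory with zero input.

**Definition 1.** The class $\mathcal G(n,\Gamma)$ consists of the plants of order at most $n$ for which $|A|,|B|,|C|,|D|\le\Gamma$, the $n$-step controllability matrix has a right inverse of norm at most $\Gamma$, and the $n$-step observability matrix has a left inverse of norm at most $\Gamma$.

Every minimal plant belongs to such a class. We group time into blocks of length $L$ and write $\mathbf u_k=(u_{kL},\dots,u_{kL+L-1})$, and similarly for other signals. Let
$$\mathbf A=A^L,\qquad \mathbf B=[A^{L-1}B\ \cdots\ B],\qquad \mathbf C=\operatorname{col}(C,\dots,CA^{L-1}).$$
Throughout, $R\ge2$ and $\delta\in(0,1)$ are fixed.

**Assumption 1.** The plant is in $\mathcal G(n,\Gamma)$, $L\ge8n^2$, and $\operatorname{sr}(A)^L\le R$.

A *tone* is an input block that equals $\cos(2\pi jt/L-\pi/4)$, $t\in\mathbb I_{[0,L-1]}$, in one channel and is zero in the others, where $j\in\mathbb I_{[0,L-1]}$. The $mL$ tones form the orthogonal Hartley basis of $\mathbb R^{mL}$, and each has squared Euclidean norm $L/2$. Let $\|v\|_\sharp$ be the $\ell_1$-norm of the coordinates of a block $v$ in this basis. Then $|v|\le\|v\|_\sharp$.

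The following lemma fixes the length $K$ of the past window. Its constants do not depend on $L$ or $\Gamma$.

**Lemma 1.** There are an integer $K\ge2n$ and $r_0\in(1,2]$, depending only on $n$ and $\delta$, such that under Assumption 1 every free response $\mathbf g_{-K},\dots,\mathbf g_1$ satisfies
$$\max\{|\mathbf g_0|,|\mathbf g_1|\}\le\rho\max_{-K\le j\le-1}|\mathbf g_j|\tag{2}$$
with $\rho=(1+R^2)^n$. If $\operatorname{sr}(A)^L\le r_0$, then (2) holds with $\rho=1+\delta/4$.

*Proof.* Let $z_1,\dots,z_n$ be the eigenvalues of $\mathbf A$, padded with zeros, and put $a_Q(s)=\prod_i(1-z_i^Qs)=\sum_la_{Q,l}s^l$. The Cayley–Hamilton theorem for $\mathbf A^Q$ gives
$$\sum_{l=0}^na_{Q,l}\,\mathbf g_{j-lQ}=0\tag{3}$$
for every free response defined at these indices. Let $q$ be a polynomial with $q(0)=1$, and let $Q\ge2$ satisfy $Q(n+\deg q)\le K$. The coefficients of $a_Qq$ also annihilate $\mathbf g$ at $j=0,1$. Hence (2) holds with the constant $\|a_Qq-1\|_1$. Taking $Q=2$ and $q=1$ proves the first claim.

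For each $\nu\in\mathbb I_{[0,n]}$ there is a polynomial $q_\nu$ with $q_\nu(0)=1$ and
$$\|(1-s)^\nu q_\nu-1\|_1<1+\delta/4.$$
For $\nu=0$, take $q_0=1$. Otherwise, let $\phi_j$ be the Lagrange weights for evaluation at $0$ from the nodes $j\in\{1,P,2P,\dots,(\nu-1)P\}$. They reproduce polynomials of degree below $\nu$, so $1-\sum_j\phi_js^j$ is divisible by $(1-s)^\nu$. As $P\to\infty$, $\phi_1\to1$ and the other weights tend to zero. The quotient for large $P$ is $q_\nu$.

Now let $z$ be any point of the closed unit polydisc in $\mathbb C^n$, with $\nu$ coordinates of modulus one. By simultaneous Dirichlet approximation, there are $Q\to\infty$ along which $z_i^Q\to1$ for these coordinates. The other powers tend to zero, so $a_Q\to(1-s)^\nu$. Thus $\|a_Qq_\nu-1\|_1<1+\delta/4$ for some $Q\ge2$, and this inequality persists near $z$. By compactness, finitely many pairs $(Q,\nu)$ serve all points of a polydisc of some radius $r_0\in(1,2]$. Choose $K\ge2n$ at least as large as the finitely many numbers $Q(n+\deg q_\nu)$. ∎

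From now on, $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $n,R,\delta$.

## III. Robust Data-Driven MPC for Large Noise

Section III-A states the scheme. Sections III-B and III-C show that steering trajectories can be represented by the data with small coefficients. Sections III-D and III-E bound the prediction error and the optimal cost, and Section III-F contains the main result. Assumption 1 is in force throughout.

### A. MPC scheme

Let $Z=(n+1)(K+3)$. The experiment applies each of the $mL$ tones once, with $Z$ zero blocks before the first tone, between consecutive tones, and after the last one. Its initial state is arbitrary, and it uses at most $2m(Z+1)L^2$ samples. The columns of the block Hankel matrices $H_u$ and $H_y$ are the windows of $K+2$ consecutive blocks of the recorded input and noisy output. Their block rows are indexed by $j\in\mathbb I_{[-K,1]}$.

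Over at most $2Z+1$ blocks, the disturbance changes the output by at most
$$\omega:=\bar w\sum_{j=0}^{(2Z+1)L-1}|CA^j|.$$

**Assumption 2.** A number $\varepsilon>0$ with $\bar\varepsilon+\omega\le\varepsilon$ is known.

We also need a fade-out profile. Let
$$T_h(z)=\big((1+z+\dots+z^{h-1})/h\big)^2.$$
For $h=\lfloor L/4\rfloor$, let $\pi_j$ be the coefficients of $z^{L-2h+2}T_h(z)$. They are nonnegative, sum to one, and vanish unless $L/2<j\le L$. Put $\chi_t=\sum_{j>t}\pi_j\in[0,1]$. For an output block $\mathbf y$, the block $\chi\mathbf y$ has entries $\chi_ty_t$, $t\in\mathbb I_{[0,L-1]}$.

The scheme makes two predictions from the same past. Prediction $i=0$ applies no further input. Prediction $i=1$ steers to the origin and uses the faded-out prediction $0$ as its reference. With a weight $M\ge1$, the problem at the start of block $k$ is to minimize $J$ over $J$ and $(\alpha^i,\sigma^i,\bar u^i,\bar y^i)$, $i=0,1$, subject to
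$$\bar u^i=H_u\alpha^i,\qquad \bar y^i+\sigma^i=H_y\alpha^i,\tag{4a}$$
$$\bar u^i_j=\mathbf u_{k+j},\quad \bar y^0_j=\bar y^1_j,\quad |\bar y^0_j-\tilde{\mathbf y}_{k+j}|\le J,\quad j\in\mathbb I_{[-K,-1]},\tag{4b}$$
$$\bar u^0_0=\bar u^0_1=0,\qquad \bar u^1_0\in\mathbb U^L,\qquad \bar u^1_1=0,\quad\bar y^1_1=0,\tag{4c}$$
$$M|\sigma^i|\le J,\qquad M\varepsilon\|\alpha^i\|_1\le J,\qquad M^2\varepsilon\|\bar u^1_0\|_\sharp\le J,\tag{4d}$$
$$M^2\varepsilon\,|\bar y^1_0-\chi\bar y^0_0|\le J.\tag{4e}$$
We denote the optimal value by $J_k$. The problem is convex, and it is a linear program if $\mathbb U$ is a polyhedron. For fixed dimensions and $K$, it has $O(L)$ variables.

**Algorithm 1 ($L$-step data-driven MPC).**

1. Apply zero input in blocks $0,\dots,K$, and set $k=K+1$.
2. Solve (4), omitting (4e) if $k=K+1$.
3. Apply $\mathbf u_k=\bar u^1_0$ from any minimizer. Increase $k$ by one and return to step 2.

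### B. Representation of trajectories

The next result is a noisy, quantitative fundamental lemma for this experiment, with constants independent of $L$.

**Lemma 2.** Suppose Assumption 2 holds.

(i) For every $\alpha$, the vector $H_y\alpha$ is within $\varepsilon\|\alpha\|_1$ of the output of a trajectory with input $H_u\alpha$.

(ii) Consider the trajectory that starts from the zero state at block $-K-1$ with inputs $v_{-K-1},\dots,v_0,0$. Let $(\bar u,\bar y)$ be its restriction to blocks $-K,\dots,1$, and let $V=\sum_i\|v_i\|_\sharp$. There is $\alpha$ with
$$H_u\alpha=\bar u,\qquad\|\alpha\|_1\lesssim V,\qquad|H_y\alpha-\bar y|\lesssim\varepsilon V.$$

*Proof.* Each column is within $\bar\varepsilon+\omega\le\varepsilon$ of a trajectory with the same input. This gives (i).

For (ii), by linearity it suffices to treat the case in which one $v_i$ is a tone and the others vanish. Suppose this tone occupies block $\tau$ of the experiment. On blocks $\tau-Z,\dots,\tau+Z$, the measured output is the sum of the zero-state response to the tone, a free response, and an error of size at most $\varepsilon$.

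Put $Q=K+3$. For $l\in\mathbb I_{[0,n]}$, take the column whose block row $j$ holds data block $\tau+j-i-lQ$, and give it the coefficient $a_{Q,l}$. All these columns lie in the stated range of blocks. Those with $l\ge1$ end before block $\tau$. Since $a_{Q,0}=1$, the combination has the required input and zero-state response. The free response cancels by (3). Finally, $\|\alpha\|_1\le(1+R^Q)^n\lesssim1$, and the remaining error is at most $\varepsilon\|\alpha\|_1$. ∎

In particular, (4) is always feasible. Represent the past inputs followed by zeros, take both $\bar y^i$ to be the past measurements followed by zeros, and choose $J$ large. The minimum is attained because the sublevel sets are compact.

### C. Steering with small inputs

For a finitely supported scalar sequence $a$, let
$$\|a\|_{\mathcal F}=\frac1{2\pi}\int_0^{2\pi}|\hat a(\theta)|\,d\theta,\qquad \hat a(\theta)=\sum_ja_je^{\mathrm ij\theta}.$$
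For vector sequences we sum over the components. This norm is shift invariant. For convolutions $a*b$ and pointwise products $ab$,
$$|a_j|\le\|a\|_{\mathcal F},\qquad\|a*b\|_{\mathcal F}\le\|a\|_{\mathcal F}\|b\|_1,\qquad\|ab\|_{\mathcal F}\le\|a\|_{\mathcal F}\|b\|_{\mathcal F}.\tag{5}$$
Moreover, every input block satisfies
$$\|v\|_\sharp\le15\|v\|_{\mathcal F}.\tag{6}$$
To see this in one channel, note that the $j$-th tone coordinate is at most $\frac2L|\hat v(2\pi j/L)|$ in modulus. Comparing each sample with the mean over an adjacent arc of length $2\pi/L$ gives
$$\frac1L\sum_j|\hat v(2\pi j/L)|\le\|v\|_{\mathcal F}+\frac1L\int_0^{2\pi}|\hat v'|.$$
Bernstein's inequality $\int|\hat v'|\le L\int|\hat v|$ then yields (6), since $2(1+2\pi)<15$.

**Lemma 3.** Let $\ell=\lfloor L/(8n)\rfloor$. There is a real sequence $\kappa$, supported in $[\ell,3L/8]$, such that
$$A^t=\sum_s\kappa_sA^{t-s}\quad\text{for all }t\ge3L/8,\tag{7}$$
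with $\|\kappa\|_{\mathcal F}\lesssim1/L$ and $\|\kappa\|_1\lesssim1$.

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, padded with zeros. For nonempty $I\subseteq\mathbb I_{[1,n]}$, write $\lambda_I=\prod_{i\in I}\lambda_i$. The Cayley–Hamilton theorem for $A^Q$ gives
$$A^t=\sum_I(-1)^{|I|+1}\lambda_I^QA^{t-|I|Q},\qquad t\ge nQ.$$
Average this over $Q\in\mathbb I_{[\ell,3\ell]}$, using the coefficients of $W(z)=z^\ell T_\ell(z)$ as weights. Since $3n\ell\le3L/8$, we obtain (7) with
$$\sum_s\kappa_sz^s=\sum_I(-1)^{|I|+1}W(\lambda_Iz^{|I|}).$$
The coefficients are real because the spectrum is closed under conjugation. By Parseval's identity, the term indexed by $I$ has $\mathcal F$-norm
$$\ell^{-2}|\lambda_I|^\ell\sum_{j=0}^{\ell-1}|\lambda_I|^{2j}\le R/\ell.$$
As $\ell\ge L/(16n)$, this proves the first bound. The second follows from (5) and the size of the support. ∎

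**Lemma 4.** There is a constant $C_\Gamma$, depending only on $n,m,p,\Gamma,R,\delta$, such that the following holds for $\mu=L/C_\Gamma$ and every state $x$.

(i) For each $q\in\mathbb I_{[1,K+2]}$ there is a block $v$ with $\mathbf Bv=\mathbf A^qx$ and $\|v\|_\sharp\le|x|/\mu$.

(ii) There is a block $v$ with $\mathbf Ax+\mathbf Bv=0$ and $\|v\|_\sharp\le|\mathbf Cx|/\mu$, whose output $\mathbf y$ from the state $x$ satisfies $|\mathbf y-\chi\mathbf Cx|\le|\mathbf Cx|/\mu$.

*Proof.* In this proof, constants in $O(\cdot)$ have the dependence allowed for $C_\Gamma$. Let $d_j$, $j\in\mathbb I_{[n,L]}$, be state vectors. The right inverse in Definition 1 gives an input on $\mathbb I_{[j-n,j-1]}$ that adds $d_j$ to the state at time $j$. Let $v[d]$ be the sum of these inputs. It is a sum of $n$ shifted, bounded linear images of $d$, so (6) gives
$$\mathbf Bv[d]=\sum_jA^{L-j}d_j,\qquad\|v[d]\|_\sharp=O(\|d\|_{\mathcal F}).\tag{8}$$

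**(i).** Starting from $A^{qL}$, repeatedly apply (7) to every power with exponent above $L$. Each round lowers these exponents by at least $\ell$ and at most $3L/8$. After at most $16nq$ rounds,
$$A^{qL}=\sum_{0\le j\le3L/8}\beta_jA^{L-j},\qquad\|\beta\|_1\lesssim1.$$
Apply (7) once more to every term, and set $d_j=(\kappa*\beta)_jx$. Since $\ell\ge n$, this sequence is supported in $[n,3L/4]$. It satisfies $\sum_jA^{L-j}d_j=A^{qL}x$, and $\|d\|_{\mathcal F}=O(|x|/L)$ by (5). Now use (8).

**(ii).** Let $r=|\mathbf Cx|$. The left inverse in Definition 1 gives $|A^jx|=O(r)$ for $0\le j\le L-n$, and $|A|\le\Gamma$ extends this to $j\le L$. Let $g_j=A^jx$ for $j\in\mathbb I_{[0,L]}$ and $g_j=0$ otherwise. Set $d_j=-\pi_jg_j$.

By (7), $g$ agrees with $\kappa*g$ on the support of $\pi$. Parseval's identity gives $\|\pi\|_{\mathcal F}=1/\lfloor L/4\rfloor$. Hence
$$\|d\|_{\mathcal F}\le\|\pi\|_{\mathcal F}\|\kappa\|_{\mathcal F}\|g\|_1=O(r/L),$$
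and $v=v[d]$ satisfies $\|v\|_\sharp=O(r/L)$.

Apply $v$ from the state $x$. At time $t$, the free motion and the completed corrections $j\le t$ add up to $\chi_tA^tx$. At most $n$ corrections are in progress, and each contributes $O(r/L)$. The feedthrough term is also $O(r/L)$. This proves the output bound. At $t=L$ all corrections are complete, and the state is zero. ∎

### D. Prediction error bound

All closed-loop estimates are expressed through
$$b_k:=2^{-k}|x_0|+\omega+\max_{0\le i<k}2^{-(k-K-i)_+}|\mathbf e_i|,\tag{9}$$
where $\mathbf e_i$ is the online noise and an empty maximum is zero. Directly from the definition,
$$\omega+|\mathbf e_i|\le b_k\ \ (k-K\le i<k),\qquad b_i\le2^{k-i}b_k\ \ (i\le k),\qquad b_k\le|x_0|+\varepsilon.\tag{10}$$
Let $\rho\ge1$ be either applicable constant of Lemma 1, and put $\Delta_k=2\rho(1+2/M)b_k$.

**Lemma 5.** Suppose Assumption 2 holds, $k\ge K+1$, and $J_k\le b_k$. Then
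$$|\mathbf Cx_{(k+1)L}|\le\Delta_k+\omega.\tag{11}$$
If $k\ge K+2$, then also
$$|\mathbf y_k|\le\max\{|\mathbf Cx_{kL}|+\omega,\Delta_k\}+\Big(\frac{8\rho}M+\frac1{M^2\varepsilon}\Big)b_k+\omega.\tag{12}$$

*Proof.* Consider the minimizer used at block $k$. Let $\hat y^i$ be the output of the trajectory with input $\bar u^i$ that starts from the true state at block $k-K$. By Lemma 2(i), (4a) and (4d), there is another trajectory with this input whose output $\check y^i$ satisfies $|\check y^i-\bar y^i|\le2b_k/M$. The difference $g^i=\hat y^i-\check y^i$ is a free response.

For $j<0$, (10) gives $|\hat y^i_j-\tilde{\mathbf y}_{k+j}|\le b_k$. Also $\hat y^0_j=\hat y^1_j$ and $\bar y^0_j=\bar y^1_j$. Together with (4b), this yields
$$|g^i_j|\le2b_k+2b_k/M,\qquad|g^1_j-g^0_j|\le4b_k/M\qquad(j<0).$$
Apply Lemma 1 to $g^0$, $g^1$ and $g^1-g^0$. The prediction errors $E^i=\hat y^i-\bar y^i$ then satisfy
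$$|E^i_j|\le\Delta_k,\qquad|E^1_j-E^0_j|\le8\rho b_k/M\qquad(j=0,1).$$

The blocks $\mathbf Cx_{(k+1)L}$, $\mathbf Cx_{kL}$ and $\mathbf y_k$ differ from $\hat y^1_1$, $\hat y^0_0$ and $\hat y^1_0$, respectively, only through the disturbance, and thus by at most $\omega$. Since $\bar y^1_1=0$, we have $\hat y^1_1=E^1_1$, which proves (11). Next,
$$\hat y^1_0=\chi\hat y^0_0+(1-\chi)E^0_0+(E^1_0-E^0_0)+(\bar y^1_0-\chi\bar y^0_0).$$
The first two terms form a convex combination at each time instant, and the last term is bounded by (4e). This proves (12). ∎

### E. Upper bound on the optimal cost

**Proposition 1.** There is $M_0$, depending only on $n,R,\delta$, with the following property. Suppose Assumption 2 holds, $M\ge M_0$, and
$$\varepsilon\le\mu/M^3,\qquad|x_0|\le\mu/M.\tag{13}$$
Then $J_k\le b_k$ for all $k\ge K+1$.

*Proof.* We use induction on $k$. Suppose the claim holds at all earlier solves, which is no condition for $k=K+1$. By (4d) and (11),
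$$\|\mathbf u_i\|_\sharp\le\frac{b_i}{M^2\varepsilon}\ \ (i<k),\qquad|\mathbf Cx_{iL}|\lesssim b_{i-1}\ \ (K+2\le i\le k).\tag{14}$$
We construct a feasible point with $J=b_k$.

**(i). Reference trajectory.** Let $s=k-K-1\ge0$. Consider the undisturbed plant driven by the inputs actually applied. If $s\ge K+2$, start it from the true state at block $s$. Otherwise, start it from $x_0$ at block $0$. Denote its state at the start of block $i$ by $x^\circ_i$. In both cases it runs for at most $2K+4\le2Z+1$ blocks up to the end of the prediction window, so the disturbance bound $\omega$ applies.

There is a block $v'$ with
$$\mathbf Bv'=\mathbf Ax^\circ_s,\qquad\|v'\|_\sharp\lesssim b_k/\mu.$$
For $s\ge K+2$, this follows from Lemma 4(ii) with a change of sign, (14) and (10). For $s\le K+1$, we have $\mathbf Ax^\circ_s=\mathbf A^{s+1}x_0$ and $|x_0|\le2^{2K+2}b_k$, so Lemma 4(i) applies.

**(ii). Candidate input.** There is also a block $v$ with
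$$\mathbf Ax^\circ_k+\mathbf Bv=0,\qquad\|v\|_\sharp\lesssim b_k/\mu.$$
For $k=K+1$, apply Lemma 4(i) to $-x_0$ with $q=K+2$. For $k\ge K+2$, apply Lemma 4(ii), using $|\mathbf Cx^\circ_k|\le|\mathbf Cx_{kL}|+\omega\lesssim b_k$.

Let $(\bar u^0,\bar y^0)$ be the reference trajectory on the prediction window, continued by the inputs $0,0$. Let $(\bar u^1,\bar y^1)$ be the same trajectory continued by $v,0$. The equalities in (4b) and (4c) hold. By (10), the inequality in (4b) holds with $J=b_k$. For $k\ge K+2$, Lemma 4(ii) also gives $|\bar y^1_0-\chi\bar y^0_0|\lesssim b_k/\mu$.

**(iii). Candidate coefficients.** Since $x^\circ_{s+1}=\mathbf B(v'+\mathbf u_s)$, both candidates are restrictions of trajectories that start from the zero state at block $s$, with first input $v'+\mathbf u_s$. By (13) and (14), the $\sharp$-norms of their inputs sum to $V\lesssim b_k/(M^2\varepsilon)$. Lemma 2(ii) provides $\alpha^i$ and $\sigma^i$ satisfying (4a), with
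$$M\varepsilon\|\alpha^i\|_1\lesssim b_k/M,\qquad M|\sigma^i|\lesssim b_k/M.$$

**(iv). Remaining constraints.** By (13), $M^2\varepsilon/\mu\le1/M$. Hence the left-hand sides of the last inequality in (4d) and of (4e), when it is imposed, are also $\lesssim b_k/M$. Finally, (10) and (13) give $b_k\le2\mu/M$, so $|v|\le\|v\|_\sharp\lesssim1/M$.

None of the implied constants depends on $k$ or $M$. For $M_0$ larger than all of them, $v\in\mathbb U^L$ and every constraint holds with $J=b_k$. ∎

### F. Practical exponential stability

We can now state the main result.

**Theorem 1.** Fix $n$, $R\ge2$ and $\delta\in(0,1)$, and let $K,r_0$ be as in Lemma 1. There are $M,\gamma_0$, depending only on $n,R,\delta$, and $c>0$, depending also on $m,p,\Gamma$, such that the following holds. Suppose Assumptions 1 and 2 are satisfied, the data come from the experiment of Section III-A, and
$$\varepsilon\le cL,\qquad|x_0|\le cL.\tag{15}$$
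Then Algorithm 1 is feasible at every step, $u_t\in\mathbb U$ for all $t$, and
$$|\mathbf u_k|\le\frac{b_k}{M^2\varepsilon}\ \ (k\ge0),\qquad|\mathbf y_k|\le\gamma\max\{b_{k-1},b_k\}+3\omega\ \ (k\ge K+2),\tag{16}$$
with $\gamma=\gamma_0+1/(M^2\varepsilon)$. If $\operatorname{sr}(A)^L\le r_0$ and $\varepsilon\ge1$, then (16) holds with $\gamma=2+\delta$. In particular, for $\bar w=0$,
$$\limsup_{t\to\infty}|y_t|\le\gamma\limsup_{t\to\infty}|e_t|.\tag{17}$$

*Proof.* Take $M=\max\{M_0,32/\delta\}$ and $c=1/(C_\Gamma M^3)$. Then (15) implies (13). Feasibility was shown after Lemma 2, and (4c) enforces the input constraint. Proposition 1 and (4d) give the input bound.

Inserting (11) for block $k-1$ into (12) gives the output bound with
$$\gamma=2\rho+\frac{12\rho}M+\frac1{M^2\varepsilon}.$$
In general we use $\rho=(1+R^2)^n$, which defines $\gamma_0$. Under the additional conditions we use $\rho=1+\delta/4$ and obtain $\gamma\le2+\delta/2+16/M\le2+\delta$. For $\bar w=0$, (9) gives $\limsup b_k\le\limsup|e_t|$, which proves (17). ∎

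By observability, (16) yields an exponential bound on the state as well. During the first $K+2$ blocks, the constant in that bound may depend on $L$. If $\bar w=0$ and the online noise tends to zero, then $x_t\to0$, even though the data remain corrupted.

Condition (15) shows that the admissible noise grows linearly with the block length. The block length is limited by the available data and by the instability of the plant, which gives the rate stated in the introduction.

**Corollary 1.** Let $\bar w=0$, and fix $n,m,p,\Gamma,\delta$. There are positive constants $N_0,c_1,\gamma_1,\Theta_0$ with the following property. For $N\ge N_0$ and $\eta\ge0$, put $\Theta=\min\{\sqrt N,1/\eta\}$, with $1/0=\infty$. There is a choice of parameters for which the experiment has at most $N$ samples and the conclusions of Theorem 1 hold with $\gamma\le\gamma_1$ for every plant in $\mathcal G(n,\Gamma)$ with $\operatorname{sr}(A)\le1+\eta$, whenever
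$$\bar\varepsilon\le c_1\Theta,\qquad|x_0|\le c_1\Theta.$$
If $\Theta\ge\Theta_0$, they hold with $\gamma=2+\delta$.

*Proof.* Let $R=\max\{2,\Gamma^{8n^2}\}$, $C_N=2m(Z+1)$, $N_0=C_N(8n^2)^2$ and $a=\min\{C_N^{-1/2},\ln r_0\}$. Choose
$$L=\max\{8n^2,\lfloor a\Theta\rfloor\},\qquad\varepsilon=cL.$$
Then $C_NL^2\le N$ and $L\ge a\Theta/2$. If $L=8n^2$, then $\operatorname{sr}(A)^L\le R$. Otherwise $\operatorname{sr}(A)^L\le e^{\eta L}\le r_0\le R$. Theorem 1 applies with $c_1=ca/2$ and $\gamma_1=\gamma_0+1/(M^2c)$. For large $\Theta$, we have $L>8n^2$ and $\varepsilon\ge1$. ∎

**Remark 1.** The result does not rely on identifying the plant accurately. The response of any stable system with $\ell_\infty$-gain at most $\bar\varepsilon$ can be added to the record as admissible noise. What the scheme needs is the response to small, slowly modulated inputs. By Lemma 4, an output of amplitude $r$ is removed by an input of $\sharp$-norm $O(r/L)$. By Lemma 2, the data noise then causes an error of only $O(\varepsilon r/L)$.

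**Remark 2.** A single long open-loop experiment is impractical for an unstable plant. The proof uses only the $2Z+1$ blocks around each tone. These segments may be recorded separately, from arbitrary initial states, keeping the Hankel columns that lie within one segment.

## IV. Limits on the Admissible Noise

In this section, $\bar w=0$ and $\mathbb U=[-1,1]^m$. A *controller* is any deterministic causal map from measurements to $\mathbb U$, and it may depend on the true plant. Part (i) below uses the classical boundedness of the null controllable region of an unstable system [16]. Part (iii) uses the simplex that is extremal in Bohnenblust's bound for Jung's constant [17].

**Theorem 2.**

(i) *Instability.* Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$, and let $\Pi$ be the real spectral projection for $\{\lambda,\bar\lambda\}$. Put $S=\sum_{j\ge1}|A^{-j}\Pi B|$, with $A$ inverted on the range of $\Pi$. If $\bar\varepsilon\ge|C|S$, then no controller keeps the state bounded for all admissible noise and all initial states in a neighborhood of the origin. If $\lambda$ is simple, with eigenprojection $\Pi_\lambda$, then $S\le2|\Pi_\lambda B|/(|\lambda|-1)$.

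(ii) *Data length.* There is an absolute constant $c_2$ with the following property. For every deterministic experiment of length $N$ with $m=p=1$, adaptive or not, there is a plant in $\mathcal G(2,2)$ with $\operatorname{sr}(A)=1$ for which, starting at rest, noise of size at most $c_2\sqrt N$ makes every measurement zero.

(iii) *Noise gain.* For every $n$ there is a minimal plant of order $n$ with $\operatorname{sr}(A)=1$ such that, for every controller and every $\bar\varepsilon>0$, some initial state with $|x_0|\le2\bar\varepsilon$ and some admissible noise give
$$\limsup_{t\to\infty}|y_t|\ge\frac{2n}{n+1}\bar\varepsilon.$$

*Proof.* **(i).** Along every bounded solution,
$$\Pi x_T=-\sum_{j\ge1}A^{-j}\Pi Bu_{T+j-1},$$
so $|\Pi x_T|\le S$ for all $T$. Take an arbitrarily small $v\ne0$ in the range of $\Pi$, and let $T$ be the first time with $|A^Tv|>S$. Start at $x_0^\pm=\pm v$, with noise $e_t^\pm=\mp CA^tv$ for $t<T$ and zero afterwards. This noise is admissible. The two runs have the same measurements, and hence the same inputs, before time $T$. Thus $|\Pi x_T^+-\Pi x_T^-|=2|A^Tv|>2S$, and one of the runs is unbounded. The bound for simple $\lambda$ follows by summing a geometric series.

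**(ii).** Let $u_0,\dots,u_{N-1}$ be the inputs that the experiment applies when all measurements are zero. The Carleson–Hunt maximal inequality [18] states that, for an absolute constant $c_3$,
$$\int_0^{2\pi}\max_{t\le N}\Big|\sum_{j<t}u_je^{-\mathrm ij\theta}\Big|^2d\theta\le c_3\sum_ju_j^2.$$
The right-hand side is at most $c_3N$. Hence, for some $\theta\in[\pi/3,2\pi/3]$, all the partial sums have modulus at most $c_2\sqrt N$, where $c_2=\sqrt{3c_3/\pi}$.

Let $A$ be the rotation by $\theta$, and let $B=C^\top=(1,0)^\top$ and $D=0$. The inverses in Definition 1 have norm at most $\sqrt3$, so the plant is in $\mathcal G(2,2)$. Its output from rest is
$$y_t=\sum_{j<t}u_j\cos\big(\theta(t-1-j)\big),$$
and therefore $|y_t|\le c_2\sqrt N$. Take $e_t=-y_t$.

**(iii).** Let $x_{t+1}=x_t+u_t$ in $\mathbb R^n$, with one output $\sum_{i\in I}x_i$ for each nonempty $I\subseteq\mathbb I_{[1,n]}$. Consider $n+1$ initial states: the origin, and $2\bar\varepsilon$ times each unit vector. Their free outputs have entries in $\{0,2\bar\varepsilon\}$. Constant noise with entries $\pm\bar\varepsilon$ turns all these entries into $\bar\varepsilon$. All runs then have the same measurements and the same displacement $d=x_t-x_0$.

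At time $t$, run $i\ge1$ has an output equal to $2\bar\varepsilon+d_i$, and the run from the origin has an output equal to $\sum_id_i$. The numbers $2\bar\varepsilon+d_1,\dots,2\bar\varepsilon+d_n$ and $-\sum_id_i$ add up to $2n\bar\varepsilon$. So at each time some run has $|y_t|\ge2n\bar\varepsilon/(n+1)$, and one run does so infinitely often. ∎

Part (i) matches the order $1/\eta$ in Corollary 1 for each plant in the class with spectral radius $1+\eta$ and a simple dominant eigenvalue whose eigenprojection is bounded. It also shows that every exponentially unstable plant has a finite noise limit. Among minimal plants, long data can therefore overcome every noise level exactly when $\operatorname{sr}(A)\le1$.

Part (ii) limits what the record can reveal. A zero record does not distinguish the plant from its negative, or from a plant on which the input has no effect. It makes no claim about controllers that continue to learn online.

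Part (iii) shows that the constant $2$ in Theorem 1 cannot be replaced by a smaller constant valid for all plants.

## V. Example

Consider the scalar plant
$$x_{t+1}=(1+\eta)x_t+u_t,\qquad y_t=x_t,\qquad|u_t|\le1,\tag{18}$$
with $0<\eta\le1$. It belongs to $\mathcal G(1,2)$. By Theorem 2(i), no controller tolerates $\bar\varepsilon\ge1/\eta$. By Corollary 1, Algorithm 1 tolerates $\bar\varepsilon\le c_1/\eta$ using $O(\eta^{-2})$ samples, with $c_1$ independent of $\eta$. Not knowing the model thus costs only a constant factor.

The usual experiment, also used in the example of [1], draws the inputs independently at random. It cannot achieve this rate.

**Proposition 2.** Excite (18) from any initial state with $N$ independent, zero-mean inputs in $[-1,1]$. If $\bar\varepsilon\ge\sqrt{2\ln(2N)/\eta}$, then with probability at least $1-1/(2N)$ there is admissible noise for which the record is an exact trajectory of the unstabilizable plant $x_{t+1}=(1+\eta)x_t$, $y_t=x_t$.

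*Proof.* The sequence $q_t=-\sum_{j=t}^{N-1}(1+\eta)^{t-j-1}u_j$ satisfies $q_{t+1}=(1+\eta)q_t+u_t$. Hence $x_t-q_t=(1+\eta)^t(x_0-q_0)$. The squared coefficients in $q_t$ sum to at most $1/(2\eta)$, so Hoeffding's inequality gives
$$\mathbb P(|q_t|>\bar\varepsilon)\le2e^{-\eta\bar\varepsilon^2}\le\frac1{2N^2}.$$
Take a union bound over $t\in\mathbb I_{[0,N-1]}$ and set $e_t=-q_t$. ∎

At the noise level $c_1/\eta$, a random experiment therefore needs a length exponential in $1/\eta$ before it reliably shows that the input has any effect. The tone experiment yields a stabilizing controller with a length quadratic in $1/\eta$.

## VI. Conclusion

For minimal LTI plants of bounded order and conditioning, a convex data-driven MPC scheme with a designed experiment tolerates bounded measurement noise of order $\min\{\sqrt N,1/\eta\}$ under input constraints. The first term is the order at which noise can erase the data. The second is the order at which control can become impossible even with an exact model. When both terms are large, the asymptotic noise gain is at most $2+\delta$, and $2$ is the best plant-independent constant.

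The constants in our proofs are large and have not been optimized, so the results describe orders of growth rather than tuning rules. Output constraints remain to be treated. It is also open whether the quadratic program of [1], given suitable data and a long horizon, attains the same orders.

## References

[1] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Autom. Control*, vol. 66, no. 4, 2021. arXiv:1906.04679.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *Proc. European Control Conf.*, 2019.

[4] J. Bongard, J. Berberich, J. Köhler, and F. Allgöwer, "Robust stability analysis of a simple data-driven model predictive control approach," arXiv:2103.00851.

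[5] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Stability in data-driven MPC: An inherent robustness perspective," arXiv:2205.11859.

[6] C. Klöppelt, J. Berberich, F. Allgöwer, and M. A. Müller, "A novel constraint tightening approach for robust data-driven predictive control," arXiv:2203.07055.

[7] J. Berberich and F. Allgöwer, "An overview of systems-theoretic guarantees in data-driven model predictive control," arXiv:2406.04130.

[8] Z. Yang, N. Bai, P. Wang, and L. Shi, "A unified framework for robust data-driven model predictive control with terminal ingredients," arXiv:2610.04900.

[9] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252.

[10] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, no. 8, 1993.

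[11] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098.

[12] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints," arXiv:2304.00569.

[13] Z. Lin and A. Saberi, "Semi-global exponential stabilization of linear discrete-time systems subject to input saturation via linear feedbacks," *Syst. Control Lett.*, vol. 24, no. 2, 1995.

[14] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *Proc. Conf. on Learning Theory*, 2019.

[15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," *Proc. Conf. on Learning Theory*, 2015.

[16] T. Hu and Z. Lin, *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

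[17] F. Bohnenblust, "Convex regions and projections in Minkowski spaces," *Ann. of Math.*, vol. 39, 1938.

[18] R. A. Hunt, "On the convergence of Fourier series," in *Orthogonal Expansions and their Continuous Analogues*. Southern Illinois Univ. Press, 1968.
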